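# Correcting random splits by their positions: shape regularity and the best rates of honest trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study axis-aligned trees on $[0,1]^d$, $d\ge2$, in which each direction is cut with probability at least $\pi/d$ and each child keeps at least a fraction $\rho\in(0,1/2)$ of its parent's volume. Such trees can lose shape regularity, and feedback on the split directions has been regarded as necessary to restore it. We show that feedback on the split positions can suffice, and we determine how far it goes. Moments of the shape regularity factor can be kept bounded if and only if their order is below an explicit number $\kappa>0$. Consider bounded Lipschitz regression with Gaussian noise and a design density bounded above and below. The best honest tree has $L_p$ risk of order $n^{-1/(d+2)}$ if $p<(d+2)\kappa$. It loses exactly a factor $(\log n)^{1/p}$ at equality, and has an explicit slower polynomial rate beyond. For honest forests without subsampling, the best exponent for every $p\ge1$ is that of a single tree for $p=1$. Under the uniform design, the exponents are unchanged if volume fractions are replaced by sample fractions.

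## 1 Introduction

Let $Y$ be a real response and $X\in[0,1]^d$ a vector of covariates. A regression tree estimates $g(x)=\mathbb E[Y\mid X=x]$ by cutting the cube recursively and averaging the responses in the cell of $x$. A forest averages several trees [6]. For Lipschitz $g$, the benchmark is the minimax rate $n^{-1/(d+2)}$ [15].

Much of the theory of forests rests on two conditions [12, 16]. Every direction must be cut with probability bounded from below, and no cut may be too unbalanced. These conditions make the cells shrink, but the rates obtained from them are slower than minimax. The same is true of the rates known for centered and median forests [5, 9], and Klusowski [10] proved that the loss is real for centered forests.

Bettinger, Portier and Saumard [2] explain this gap through *shape regularity*, a bound on
$$\gamma(V)=\operatorname{diam}(V)^d/\lambda(V),$$
where $\lambda$ is the Lebesgue measure. They consider *blind* trees, whose directions are uniform and independent of the relative split positions, the latter lying in $[\rho,1-\rho]$. At depth $N$, the aspect ratio of a cell exceeds $e^{c\sqrt N}$ with probability bounded away from zero [2, Section 5.2.3].

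The known remedies act on the directions. Mondrian trees favor long sides [14], adaptive split balancing cuts the least used coordinate [17], and the trees of [2, 4] forbid cuts that create elongated cells. The fragmentation model of [7] also favors long sides. The study of purely random trees in [3, Section 3.4] concludes that optimal rates require the direction to depend on the geometry of the cell.

The negative results above concern particular rules, whereas the two conditions leave the positions and the stopping rule free. *What is the best rate that any tree or forest can achieve under these conditions?* We answer this question as follows.

(i) We find the critical moment $\kappa>0$ of $\gamma$ (Theorem 3). For each $s<\kappa$, a suitable tree keeps $\mathbb E\gamma^s$ bounded at every point and every depth. No tree does so for $s=\kappa$. In particular, cells can be shape regular in probability when all directions are independent and uniform.

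(ii) We determine, up to constants, the best $L_p$ risk of an honest tree, for Gaussian noise and a density bounded above and below (Theorem 4). The minimax rate is attainable if and only if $p<(d+2)\kappa$. With uniform directions and $d=p=2$, this means $\rho<0.1295\ldots$. So the conclusion drawn in [3] does not hold in general. Above the threshold, every honest rule loses a power of $n$.

(iii) In the same model, we determine the best exponent of an honest forest without subsampling (Theorem 5). Averaging has the effect of replacing $p\ge1$ by $1$. Under the uniform design, the exponents for trees and forests carry over to the usual $\alpha$-regularity condition (Corollary 6).

The proofs borrow several classical tools: the tagged fragment and its exponential changes of measure [1], drift inequalities [13], and a soft maximum as potential [8]. The variance bound for forests adapts the potential nearest neighbor argument of Lin and Jeon [11].

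Section 2 sets the framework. Section 3 treats the geometry of the cells, Section 4 derives the rates, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Mathematical background

### 2.1 Regression set-up

Let $d\ge2$. We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, where $Y=g(X)+\varepsilon$. The statistical results use the following assumptions.

**(X)** $X$ has a density on $[0,1]^d$ with values in $[f_-,f_+]\subset(0,\infty)$.

**(E)** $\varepsilon$ is independent of $X$ and has law $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

**(L)** $g$ is $1$-Lipschitz and $|g|\le1$.

The upper bounds only need the noise to be conditionally sub-Gaussian. For $p>0$, the integrated and pointwise risks are
$$\mathcal R_p(\hat g)=\sup_g\Big(\mathbb E\int_{[0,1]^d}|\hat g-g|^p\,d\lambda\Big)^{1/p},\qquad \mathcal R_p^{\rm pt}(\hat g)=\sup_g\sup_x\big(\mathbb E|\hat g(x)-g(x)|^p\big)^{1/p},$$
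where $g$ ranges over (L). Clearly $\mathcal R_p\le\mathcal R_p^{\rm pt}$.

For a rectangle $V$, we write $h_j(V)$ for its side lengths, $h_+(V)$ for the largest of them, and $N_n(V)$ for the number of $X_i$ in $V$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the fixed parameters and exponents. The sample size is assumed large enough.

### 2.2 Random split trees and forests

A finite axis-aligned tree assigns to each $x$ the nested cells $[0,1]^d=\mathcal V_0(x)\supset\dots\supset\mathcal V_{\tau(x)}(x)=\mathcal V(x)$. Let $D_t(x)$ be the direction of the $t$-th cut. The tree estimator is
$$\hat g_{\mathcal V}(x)=\frac{1}{N_n(\mathcal V(x))}\sum_{i=1}^nY_i\mathbf 1_{\mathcal V(x)}(X_i),\qquad 0/0=0.$$
A *forest* is the average of finitely many tree estimators, which need not be independent. Fix $\pi\in(0,1]$ and $\rho\in(0,1/2)$.

**(RS)** For all $x,t,j$, given the data, the cells $\mathcal V_0(x),\dots,\mathcal V_t(x)$ and the event $\{\tau(x)>t\}$, the probability that $D_{t+1}(x)=j$ is at least $\pi/d$.

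**(B)** Each child has at least a fraction $\rho$ of the volume of its parent.

**(H)** The trees are built from $X_1,\dots,X_n$, from a second independent sample of $n$ copies of $(X,Y)$, and from external randomness.

In (RS), the data comprise both samples. For $\pi=1$, the directions along each path are independent and uniform. Conditions (RS) and (B) then differ from the blind model of [2] by letting a position depend on the direction just drawn and on the current cell. Condition (H) is honesty: the averaged responses are not used to place the cuts. No condition is put on depths or leaf sizes.

## 3 Shape regularity

### 3.1 Leading example

Take uniform directions and a cell whose first side is much longer than the others. Follow a uniform point of this cell. A cut at relative position $u$ lowers the logarithm of the side that is cut by $-u\log u-(1-u)\log(1-u)$ on average. This equals $\log2$ at the midpoint and is smaller elsewhere. If we halve the long side and only trim the short ones, the long side shrinks faster, although it is not cut more often. The cost is that the point sometimes falls in a thin trimmed piece.

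To weigh these two effects, note that the cut multiplies the $s$-th power of the side by $u^{1+s}+(1-u)^{1+s}$ on average. The smallest value allowed by (B) is
$$\psi(s)=\begin{cases}\rho^{1+s}+(1-\rho)^{1+s}&\text{if }-1\le s\le0,\\ 2^{-s}&\text{otherwise.}\end{cases}$$
The function $\psi$ is continuous and strictly decreasing, and $\psi(0)=1$. Under (RS), a given side is cut with probability at most $q=1-\pi(d-1)/d$. For $a,b\ge0$, the smallest mean multiplier of $h_1^a\lambda^{-b}$ is therefore
$$H(a,b)=q\,\psi(a-b)+(1-q)\,\psi(-b).$$

**Lemma 1.** *There is a unique $\kappa>0$ such that $H(d\kappa,\kappa)=1$, and $H(ds,s)<1$ for $0<s<\kappa$. For each $p>0$, there is a unique $r_p\in(0,1/3)$ such that*
$$q\,2^{-p(1-3r_p)}+(1-q)\,\psi(-pr_p)=1.$$
*We have $H(p(1-2r),pr)<1$ for $0<r<r_p$, and $r_p-1/(d+2)$ has the sign of $(d+2)\kappa-p$.*

For uniform directions, $\kappa$ is the root in $(0,1)$ of
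$$2^{-(d-1)\kappa}+(d-1)\big(\rho^{1-\kappa}+(1-\rho)^{1-\kappa}\big)=d.\tag{1}$$

### 3.2 A correction through the split positions

The example involves a single long side. The following rule handles all shapes.

> **Algorithm 1 (halve or trim).** The parameters are $a\ge db>0$ and $\eta>0$. To split a cell $V$:
>
> 1. Compute $w_j=h_j(V)^\eta/\sum_kh_k(V)^\eta$ for $j=1,\dots,d$.
> 2. With probability $\pi$, draw the direction $D$ uniformly. Otherwise let $D$ be a longest side.
> 3. If $w_D<b/a$ and $b\le1$, cut at relative position $\rho$. Otherwise cut at the midpoint.

This rule ignores the data and satisfies (RS) and (B). We stop it with a *clock*, meaning a function $\Gamma_t$ of $t$ and $\mathcal V_t(x)$ such that
$$\Gamma_0\ge1,\qquad\rho^3\le\Gamma_{t+1}/\Gamma_t\le1-\rho.$$
A cell becomes a leaf as soon as $\Gamma_t\le1$. The clock $2^{N-t}$ gives a tree of depth $N$. The clock $n\lambda h_+^2$ stops when bias and noise are balanced.

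**Proposition 2.** *Let $a\ge db>0$ and $F(V)=h_+(V)^a\lambda(V)^{-b}$. The following bounds hold for every clock, with constants independent of the clock.*

*(i) If $H(a,b)\le1$ and $\eta$ is small enough, Algorithm 1 gives $\mathbb E\int F(\mathcal V(x))\,dx\le C$, except when both $a=db$ and $H(a,b)=1$. In that case the bound is $C(1+\log\Gamma_0)$.*

*(ii) If $H(a,b)<1$, there is a data-independent splitting rule satisfying (RS) and (B) for which $\sup_x\mathbb EF(\mathcal V(x))\le C$.*

The rule in (ii) also halves or trims. It randomizes some of the trimming positions, so that no fixed point falls in thin pieces too often.

### 3.3 The critical moment

No rule does better than this correction, even if it uses all the responses.

**Theorem 3.** *(i) For each $s\in(0,\kappa)$, there is a data-independent splitting rule satisfying (RS) and (B) such that*
$$\sup_{N\ge1}\ \sup_{x\in[0,1]^d}\mathbb E\,\gamma(\mathcal V_N(x))^s<\infty.$$

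*(ii) Every tree satisfying (RS) and (B), with all leaves at depth $N$, obeys*
$$\mathbb E\int\gamma(\mathcal V_N(x))^\kappa\,dx\ge cN.$$

Since $\kappa>0$ also for $\pi=1$, uniform directions are compatible with a tight shape factor at every point, for every $\rho<1/2$.

## 4 Applications

### 4.1 The best rate of a random split tree

In the example of [2, Proposition 5], a cell with shape factor $\gamma$ has error at least of order $(\gamma/n)^{1/(d+2)}$. This suggests comparing $p/(d+2)$ with $\kappa$.

**Theorem 4.** *Assume (X), (E) and (L), and let $p>0$. Over all trees satisfying (RS), (B) and (H),*
$$\inf\mathcal R_p(\hat g_{\mathcal V})\asymp\begin{cases}n^{-1/(d+2)}&\text{if }p<(d+2)\kappa,\\ n^{-1/(d+2)}(\log n)^{1/p}&\text{if }p=(d+2)\kappa,\\ n^{-r_p}&\text{if }p>(d+2)\kappa.\end{cases}$$
*In the first case, $\inf\mathcal R_p^{\rm pt}$ has the same order.*

Algorithm 1 attains all three integrated rates. One takes $r=\min\{r_p,1/(d+2)\}$, $(a,b)=(p(1-2r),pr)$, a small $\eta$, and the clock $n\lambda h_+^2$. The lower bounds hold for one fixed affine function $g$.

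Two consequences concern uniform directions. Taking $p$ small shows that, for every $\rho<1/2$, some tree has error $O_{\mathbb P}(n^{-1/(d+2)})$ at every point. On the other hand $\kappa<1$, so no honest tree is optimal in $L_p$ for $p\ge d+2$, however small the fixed value of $\rho$.

### 4.2 The best exponent of a random split forest

Averaging dilutes rare elongated cells, so that only their first moment matters. The next result shows that cancellation between trees gives no further gain in the exponent.

**Theorem 5.** *Assume (X), (E) and (L), and let $p\ge1$. Take infima over all forests, of any size, whose trees satisfy (RS), (B) and (H).*

*(i) If $(d+2)\kappa>1$, then $\inf\mathcal R_p\asymp\inf\mathcal R_p^{\rm pt}\asymp n^{-1/(d+2)}$.*

*(ii) If $(d+2)\kappa\le1$, both infima equal $n^{-r_1+o(1)}$.*

*The upper bounds are obtained with $\lceil n^{1/(d+2)}\rceil$ independent trees that ignore the data.*

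For uniform directions and quadratic risk, the minimax rate is attainable below the following values of $\rho$, and a power of $n$ is lost above them. They are rounded solutions of (1), with $\kappa=2/(d+2)$ for trees and $\kappa=1/(d+2)$ for forests.

| $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Tree | 0.130 | 0.129 | 0.127 | 0.126 |
| Forest | 0.249 | 0.235 | 0.223 | 0.212 |

Between the two thresholds, some forest is minimax optimal while every honest tree is polynomially suboptimal.

### 4.3 On $\alpha$-regular trees

Balance is often measured by sample counts [2, 16]. Let $\alpha\in(0,1/2)$.

**(REG)** Each child $V'$ of a cell $V$ satisfies $N_n(V')\ge\alpha N_n(V)$.

**Corollary 6.** *Let $X$ be uniform and assume (E) and (L). Keep (RS) and (H), replace (B) by (REG), and compute $\kappa$ and $r_p$ with $\rho=\alpha$. For $p>0$, the infimum of $\mathcal R_p$ over trees is $n^{-\min\{r_p,1/(d+2)\}+o(1)}$. For $p\ge1$, the infimum over forests is $n^{-\min\{r_1,1/(d+2)\}+o(1)}$. The order is exactly $n^{-1/(d+2)}$ when $p<(d+2)\kappa$ for trees, and when $1<(d+2)\kappa$ for forests.*

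## 5 Perspective on the limits of random splits

The random split condition does not rule out a geometric correction. Together with the balance condition, it limits the number of moments that a correction can control.

Some questions remain. Our risk lower bounds use (H), and every tree averages the same full sample. They do not cover subsampled forests in which one tree's averaged responses are used to build another tree, as in [16]. For forests with $(d+2)\kappa\le1$, the subpolynomial factor is not determined. In particular, we do not know whether the exact minimax order is attainable at equality.

## References

[1] J. Bertoin. *Random Fragmentation and Coagulation Processes*. Cambridge University Press, 2006.

[2] J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

[3] J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

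[4] J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.

[5] G. Biau. Analysis of a random forests model. *J. Mach. Learn. Res.* 13, 2012.

[6] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[7] A. Callegaro and M. I. Roberts. A spatially-dependent fragmentation process. arXiv:2103.09761, 2021.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] R. Duroux and E. Scornet. Impact of subsampling and tree depth on random forests. *ESAIM Probab. Stat.* 22, 2018.

[10] J. M. Klusowski. Sharp analysis of a simple model for random forests. *AISTATS*, 2021.

[11] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101, 2006.

[12] N. Meinshausen. Quantile regression forests. *J. Mach. Learn. Res.* 7, 2006.

[13] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

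[14] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48, 2020.

[15] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[16] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 2018.

[17] Y. Zhang, W. Ji and J. Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.

## A Proofs for Section 3

Let $Z$ be uniform on the cube and independent of everything else. Write $\tau=\tau(Z)$, $V_t=\mathcal V_{t\wedge\tau}(Z)$ and $D_t=D_t(Z)$. Let $\mathcal F_t$ be generated by the data, the cells $V_0,\dots,V_t$ and $\tau\wedge(t+1)$. Then $\tau$ is a stopping time.

Integrating (RS) over $Z$ gives $\pi/d\le\mathbb P(D_{t+1}=j\mid\mathcal F_t)\le q$ on $\{\tau>t\}$. Given $\mathcal F_t$ and the whole tree, $Z$ is uniform on $V_t$, so it enters each child with probability proportional to its volume. For $a,b\ge0$, put $F_t^j=h_j(V_t)^a\lambda(V_t)^{-b}$. Since $\psi(a-b)\le\psi(-b)$, the computation of Section 3.1 shows that every tree satisfying (RS) and (B) obeys
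$$\mathbb E[F^j_{t+1}\mid\mathcal F_t]\ge H(a,b)\,F_t^j\qquad\text{on }\{\tau>t\}.\tag{2}$$

### Proof of Lemma 1

For $s\ge0$, $H(ds,s)$ is the minimum over $u\in[\rho,1/2]$ of
$$q2^{-(d-1)s}+(1-q)\big(u^{1-s}+(1-u)^{1-s}\big).$$
Each of these functions is strictly convex in $s$ and equals $1$ at $0$. Hence $(H(ds,s)-1)/s$ is strictly increasing. It is continuous and tends to infinity. Its limit at $0$ is
$$-q(d-1)\log2-(1-q)\big(\rho\log\rho+(1-\rho)\log(1-\rho)\big).$$
This is negative because $q(d-1)\ge1-q$ and $\rho<1/2$. The claims on $\kappa$ follow.

The map $r\mapsto H(p(1-2r),pr)$ is continuous and strictly increasing on $[0,1/3]$. It is below $1$ at $0$ and above $1$ at $1/3$. At $r=1/(d+2)$ it equals $H(ds,s)$ with $s=p/(d+2)$. This gives the other claims. ∎

### Proof of Proposition 2

Let $u_b=\rho$ if $b\le1$, and $u_b=1/2$ otherwise. Set
$$\chi(s)=2^{-s}\ \text{ for }s\ge0,\qquad\chi(s)=u_b^{1+s}+(1-u_b)^{1+s}\ \text{ for }s\le0.$$
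For a probability vector $w$, write $w_+=\max_jw_j$ and
$$s_j=aw_j-b,\qquad H_w=\frac\pi d\sum_j\chi(s_j)+(1-\pi)\chi\big(\max_js_j\big).\tag{3}$$
Let $\Delta$ be the set of all probability vectors if $a>db$, and the set $\{w:w_+\ge2\min_jw_j\}$ if $a=db$. Lemma 7 bounds $H_w$ on $\Delta$.

We work in the unstopped tree, with the potential
$$G(V)=\Big(\sum_jh_j(V)^\eta\Big)^{a/\eta}\lambda(V)^{-b},\qquad F\le G\le d^{a/\eta}F.$$
Let $w$ be the weights of $V$ in Algorithm 1, and let $V'$ result from $V$ by $T$ cuts. Write $h_j(V')=h_j(V)e^{-y_j}$, so that $0\le y_j\le L_T:=T\log(1/\rho)$. Put $\bar y=\sum_jw_jy_j$. If $\eta L_T\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\sum_jw_je^{-\eta y_j}\le e^{-\eta\bar y}\Big(1+\eta^2\sum_jw_j(y_j-\bar y)^2\Big).$$
The last sum is at most $L_T^2(1-w_+)$, as one sees by replacing $\bar y$ with the $y_j$ of largest weight. Therefore
$$\frac{G(V')}{G(V)}\le e^{a\eta L_T^2(1-w_+)}\prod_j\Big(\frac{h_j(V')}{h_j(V)}\Big)^{s_j}.\tag{4}$$
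If $w\notin\Delta$, then $a=db$ and the aspect ratio of $V$ is at most $2^{1/\eta}$. In that case $G(V')$ is bounded by a constant depending on $\eta$ and $T$.

*(i)* Take $T=1$ and write $G_t=G(V_t)$. Under Algorithm 1, the product in (4) has conditional mean $H_w$. By Lemma 7, $H_w\le1-c(1-w_+)$ on $\Delta$. If $\eta$ is so small that $a\eta L_1^2\le c$, we obtain
$$\mathbb E[G_{t+1}\mid\mathcal F_t]\le G_t+C\mathbf 1_{\{a=db\}}.$$
Since $\tau\le C(1+\log\Gamma_0)$, optional stopping settles the case $a>db$ and the exceptional case.

In the remaining case $H(a,b)<1$, so $\sup_\Delta H_w<1$. For small $\eta$ we get $\mathbb E[G_{t+1}\mid\mathcal F_t]\le\vartheta G_t+C$ with $\vartheta<1$, and Lemma 9 concludes.

*(ii)* We grow the tree in blocks of $T$ levels. At the root $V$ of a block, compute $w$ and the exponents $s_j$, and fix a longest side $j^*$. On each side $j$ of $V$, draw independently a sequence of nested binary partitions. Use the trimming scheme of Lemma 8 if $s_j<0$ and $b\le1$, and repeated halving otherwise.

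At each node of the block, draw a uniform direction with probability $\pi$, and take $j^*$ otherwise. A cut in direction $j$ refines the current $j$-th side by one level of its sequence. This rule satisfies (RS) and (B).

Fix $x\in V$ and condition on the earlier blocks. The numbers $K_j$ of cuts in each direction along the path of $x$ are multinomial and independent of the nested partitions. By Lemma 8, the product in (4) has mean at most
$$\big(C(T+1)\big)^d\,\mathbb E\prod_j\chi(s_j)^{K_j}=\big(C(T+1)\big)^dH_w^T,$$
where $C$ depends only on $\rho$. Choose $T$ so that this is at most $1/4$ on $\Delta$. Then choose $\eta\le1/L_T$ with $e^{a\eta L_T^2}\le2$. Given the first $k$ blocks, the mean of $G(\mathcal V_{(k+1)T}(x))$ is then at most $\frac12G(\mathcal V_{kT}(x))+C$.

Lemma 9, applied at block times, gives $\mathbb EG(\mathcal V_{\nu T}(x))\le C$ for $\nu=\lceil\tau(x)/T\rceil$. Finally, $F(\mathcal V_{\tau(x)}(x))\le\rho^{-aT}G(\mathcal V_{\nu T}(x))$. ∎

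### Proof of Theorem 3

For (i), apply Proposition 2(ii) with $(a,b)=(ds,s)$ and the clock $2^{N-t}$, and use $\gamma^s\le d^{ds/2}F$.

For (ii), take $(a,b)=(d\kappa,\kappa)$. By (2), each $F^j$ is a submartingale. Also $\prod_jF_t^j=1$, so at every time some $F_t^j$ is at least $1$. Let $\Phi(f)=f-\log(1+f)$. With $z=(1+f')/(1+f)$,
$$\Phi(f')-\Phi(f)=\frac f{1+f}(f'-f)+(z-1-\log z).$$
Take $f=F_t^j$ and $f'=F_{t+1}^j$ on $\{\tau>t\}$. The first term has nonnegative conditional mean, and the second is nonnegative.

The ratio $f'/f$ is either at most $(1-\rho)^\kappa$ or at least $(1-\rho)^{-\kappa}$. So when $f\ge1$, $z$ is bounded away from $1$ and the second term is at least $c$. Summing over $j$ and $t$, and using $0\le\Phi(f)\le f$, we find that every tree satisfying (RS) and (B) obeys
$$\sum_j\mathbb EF^j_{\tau\wedge N}\ge c\,\mathbb E[\tau\wedge N].\tag{5}$$
It remains to note that $F_t^j\le\gamma(V_t)^\kappa$. ∎

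## B Proofs for Section 4

Set $v_0=(\log n)^2/n$ and $\ell(V)=1\wedge\max\{h_+(V),(n\lambda(V))^{-1/2}\}$. For a deterministic partition and any $p>0$,
$$\mathbb E|\hat g_{\mathcal V}(x)-g(x)|^p\le C\,\ell(\mathcal V(x))^p.\tag{6}$$
Indeed, given the covariates, the $p$-th moment of the error is at most $C(h_+^p+(N_n\vee1)^{-p/2})$. Empty cells are covered because $|g|\le1$. Chernoff's bound for the binomial variable $N_n$ then gives (6).

Let $\Omega_n$ be the event of Lemma 11 for $\phi=1$, with a fixed $K>p+2$.

### Proof of Theorem 4

**Upper bounds.** Use the clock $n\lambda h_+^2$. It lies in $(\rho^3,1]$ at every leaf $V$, so $h_+(V)\asymp(n\lambda(V))^{-1/2}$. With $(a,b)=(p(1-2r),pr)$ we have $a+2b=p$, and hence
$$\ell(V)^p\le Cn^{-pr}F(V).\tag{7}$$
Take $r=\min\{r_p,1/(d+2)\}$. By Lemma 1, the three cases of the theorem are, in order:

- $a=db$ and $H(a,b)<1$;
- $a=db$ and $H(a,b)=1$;
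- $a>db$ and $H(a,b)=1$.

All upper bounds follow from (6), (7) and Proposition 2.

**Lower bounds.** Take $g(x)=\frac12+\frac1{2d}\sum_jx_j$. The estimator is constant on each leaf $V$. Integrating first along a longest side gives $\int_V|\hat g_{\mathcal V}-g|^p\ge c\,h_+(V)^p\lambda(V)$.

By (H), given the covariates and the tree, the error at a point of a nonempty leaf is Gaussian with variance $\sigma^2/N_n(V)$. On an empty leaf, its absolute value is at least $1/2$. Thus
$$\mathcal R_p^p\ge c\,\mathbb E\mathcal L,\qquad\mathcal L=h_+(V_\tau)^p+(N_n(V_\tau)\vee1)^{-p/2}.\tag{8}$$
On $\Omega_n$ we have $N_n(V)\le C(nh_+(V)^d+\log n)$, so $\mathcal L\ge cn^{-p/(d+2)}$. This settles the first case.

In the other two cases, take $(a,b)=(p(1-2r_p),pr_p)$, so that each $F^j$ is a submartingale. Let $\nu$ be the first time $t$ at which
$$t=\tau,\qquad\text{or}\qquad n\lambda(V_t)h_+(V_t)^2\le1,\qquad\text{or}\qquad\lambda(V_t)\le v_0.$$
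Then $\nu\le C\log n$. Let $\mathcal E=\{\lambda(V_\nu)>v_0\}$. On $\mathcal E\cap\Omega_n$, we have $N_n(V_\tau)\vee1\le Cn\lambda(V_\nu)$, and one of the first two stopping conditions holds. In either case,
$$\mathcal L\ge c\max\{h_+(V_\nu),(n\lambda(V_\nu))^{-1/2}\}^p\ge cn^{-b}F_\nu^j.$$
Since $n^{-b}F_\nu^j\le1$ on $\mathcal E$, it follows that
$$\mathcal R_p^p\ge c\big(n^{-b}\,\mathbb E[F_\nu^j\mathbf 1_{\mathcal E}]-n^{-K}\big).\tag{9}$$

We now remove the indicator. Let $t_0=\lfloor\log n/(4\log(1/\rho))\rfloor$. As $\rho^{t_0}\ge n^{-1/4}$, we have $\nu\wedge t_0=\tau\wedge t_0$. Define a probability $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{t_0\le t<\nu}\frac{F^j_{t+1}}{\mathbb E[F^j_{t+1}\mid\mathcal F_t]}\le\frac{F_\nu^j}{F^j_{\tau\wedge t_0}}.$$
Each factor is bounded below by a positive constant. So under $\mathbb Q$, every direction still has conditional probability at least some $c_0>0$. A cut multiplies its side by at most $1-\rho$, whence
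$$\mathbb E_{\mathbb Q}\big[h_k(V_{2t_0})\mathbf 1_{\{\nu>2t_0\}}\mid\mathcal F_{t_0}\big]\le(1-c_0\rho)^{t_0},\qquad k=1,\dots,d.$$
On $\mathcal E^c$ we have $\nu>2t_0$ and $\lambda(V_{\nu-1})\le v_0/\rho$. Since no stop occurred at time $\nu-1$, this gives $h_+(V_{2t_0})\ge h_+(V_{\nu-1})\ge\sqrt\rho/\log n$. By Markov's inequality, $\mathbb Q(\mathcal E\mid\mathcal F_{t_0})\ge1/2$.

Therefore $\mathbb E[F_\nu^j\mathbf 1_{\mathcal E}]\ge\frac12\mathbb EF^j_{\tau\wedge t_0}\ge\frac12$, and (9) yields
$$\mathcal R_p^p\ge cn^{-b}\sum_j\mathbb EF^j_{\tau\wedge t_0}\ge cn^{-pr_p}.\tag{10}$$
This proves the third case.

In the critical case $(a,b)=(d\kappa,\kappa)$. If $\mathbb P(\tau>t_0/(d+2))\ge1/2$, then (5) and (10) give $\mathcal R_p^p\ge cn^{-p/(d+2)}\log n$. Otherwise, (8) and $h_+(V_\tau)\ge\rho^\tau$ give the larger bound $\mathcal R_p\ge cn^{-1/(4(d+2))}$. ∎

### Proof of Theorem 5

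**Upper bounds.** Take $r=1/(d+2)$ in case (i), and any $r\in(0,r_1)$ in case (ii). Draw $M=\lceil n^{1/(d+2)}\rceil$ independent trees from Proposition 2(ii), with $(a,b)=(1-2r,r)$ and the clock $n\lambda h_+^2$.

For fixed $x$, let $\ell_k$ be the value of $\ell$ at the leaf of $x$ in tree $k$. These variables are independent and lie in $[0,1]$. By (7) with $p=1$, their common mean is $\mu\le Cn^{-r}$. We apply Minkowski's inequality and (6) given the trees, and then Rosenthal's inequality for nonnegative variables:
$$\mathbb E|\hat g(x)-g(x)|^p\le\frac C{M^p}\mathbb E\Big(\sum_k\ell_k\Big)^p\le\frac C{M^p}\big((M\mu)^p+M\mu\big)\le C(\mu+1/M)^p\le Cn^{-pr}.$$

**Lower bounds.** It suffices to treat $p=1$. Case (i) follows from the classical minimax bound [15]: every estimator based on $2n$ observations has $\mathcal R_1\ge cn^{-1/(d+2)}$.

In case (ii), take $\theta,b_0,C_0$ from Lemma 10 and set
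$$v=n^{-1/(1+2\theta)},\qquad h=v^\theta e^{-C_0\sqrt{\log(1/v)}},\qquad g(x)=h\big(2+\cos(x_1/h)\big).$$
This function satisfies (L), and $h\sqrt{nv}\le1$. Let $\mathcal R=\mathbb E\int|\hat g-g|\,d\lambda$. Let $V$ be the leaf containing $Z$ in a uniformly chosen tree of the forest.

*Step 1: small leaves create noise.* Write $\hat g(x)=\sum_iW_i(x)Y_i$. By (E) and (H),
$$\mathcal R\ge c\,\mathbb E\Big(\sum_iW_i(Z)^2\Big)^{1/2}.$$
Let $u\in[v_0,1]$. Every rectangle of volume at most $u$ that contains $x$ lies in
$$U=\Big\{y\in[0,1]^d:\prod_j|y_j-x_j|\le u\Big\},\qquad\lambda(U)\le2^du\sum_{k<d}\frac{\log^k(1/u)}{k!}.$$
By Chernoff's bound, $N_n(U)\le Cnu(\log n)^{d-1}$ with probability at least $1-n^{-2}$. The proportion of trees whose leaf at $x$ is nonempty and has volume at most $u$ is bounded by
$$\sum_{X_i\in U}W_i(x)\le\Big(N_n(U)\sum_iW_i(x)^2\Big)^{1/2}.$$
Taking expectations gives
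$$\mathbb P\big(\lambda(V)\le u,\ N_n(V)\ge1\big)\le(\log n)^C\sqrt{nu}\,\mathcal R+n^{-2}.\tag{11}$$
Summing over dyadic ranges of volumes between $v_0$ and $1$, we get
$$\mathbb E\Big[\big(1\wedge(n\lambda(V))^{-1/2}\big)\mathbf 1_{\{N_n(V)\ge1\}}\Big]\le(\log n)^C(\mathcal R+n^{-2}).\tag{12}$$

*Step 2: the biases of long leaves cannot cancel.* Let $\bar g$ be the mean of $\hat g$ given the covariates and the trees, and let $P^X$ be the law of $X$. By Jensen's inequality and $h\le g\le3h$,
$$3hf_+\mathcal R\ge\mathbb E\int(g-\bar g)g\,dP^X.\tag{13}$$
The integral is an average over the trees of sums over their leaves. An empty leaf $A$ contributes at least $h^2P^X(A)$. A nonempty leaf contributes
$$P^X(A)\big[\operatorname{Var}(g(X)\mid X\in A)+(\mu_A-\hat\mu_A)\mu_A\big],$$
where $\mu_A$ and $\hat\mu_A$ are the population and empirical means of $g(X)$ in $A$.

If $h_1(A)\ge h$, the variance is at least $ch^2$. This follows from (X), since the variance of the cosine over intervals of length at least $1$ is bounded away from zero.

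Apply Lemma 11 with $\phi=1$ and with $\phi=g/(3h)$. With probability at least $1-2n^{-2}$, every nonempty rectangle satisfies
$$|\mu_A-\hat\mu_A|\le Ch\Big(1\wedge\sqrt{\log n/(n\lambda(A))}\Big).$$
Inserting these bounds in (13) and using (12), we obtain
$$h\,\mathbb P\big(h_1(V)\ge h\text{ or }N_n(V)=0\big)\le(\log n)^C(\mathcal R+n^{-2}).\tag{14}$$

*Step 3: conclusion.* Combine (14) with (11) at $u=v$, and apply Lemma 10 to each tree:
$$(\log n)^C(\mathcal R+n^{-2})\ge h\,\mathbb P\big(h_1(V)\ge h\text{ or }\lambda(V)\le v\big)\ge v^{\theta+b_0}e^{-2C_0\sqrt{\log n}}.$$
Since $\theta+b_0=r_1(1+2\theta)$, we have $v^{\theta+b_0}=n^{-r_1}$. Hence $\mathcal R\ge n^{-r_1}e^{-C\sqrt{\log n}}$. ∎

### Proof of Corollary 6

On $\Omega_n$, for any cut of a cell of volume greater than $v_0$, the sample fraction and the volume fraction differ by at most $C/\sqrt{\log n}$. Outside $\Omega_n$, we may replace all trees by the tree with one leaf. This preserves (RS) and (H), and adds at most $Cn^{-K}$ to $\mathcal R_p^p$.

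For the lower bounds, fix $\rho<\alpha$. After the replacement, (REG) implies (B) at all cells of volume greater than $v_0$. The lower bounds in Theorems 4 and 5, including Lemma 10 as applied there, use (B) only at such cells. They therefore apply. We then let $\rho\uparrow\alpha$, since $r_p$ is continuous in $\rho$.

For the upper bounds, fix $\rho>\alpha$ close to $\alpha$. Use Proposition 2(ii) with the clock $n\lambda h_+^2$, and stop in addition when the volume is at most $v_0$. After the replacement, the tree satisfies (REG).

An additional stop requires $h_+>1/\log n$, and hence $F\ge n^b(\log n)^{-C}$, at some depth $t\le C\log n$. At each fixed depth, $\mathbb EF(\mathcal V_t(x))\le C$. So the probability of an additional stop on the path of $x$ is at most $n^{-b}(\log n)^C$. This also bounds the increase in $\mathbb E\ell(\mathcal V(x))^p$.

If $p\ge(d+2)\kappa$, take $(a,b)=(p(1-2r),pr)$ with $r<r_p$, and let $r\uparrow r_p$ and $\rho\downarrow\alpha$. If $p<(d+2)\kappa$, the inequality persists for $\rho$ near $\alpha$. Take $(a,b)=(ds,s)$ with $p/(d+2)<s<\kappa$. The additional term is then negligible. By (7) with $r=1/(d+2)$, the main term is at most $Cn^{-p/(d+2)}\mathbb E\gamma^{p/(d+2)}$, and this moment is bounded by Jensen's inequality.

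For forests, use these bounds with $p=1$ in the averaging argument of Theorem 5. ∎

## C Auxiliary results

The first lemma shows that a single long side, as in Section 3.1, is the only obstruction. We use the notation (3).

**Lemma 7.** *Let $a\ge db>0$ and $H(a,b)\le1$. There is $c>0$ such that $H_w\le1-c(1-w_+)$ on $\Delta$. If $H(a,b)<1$, then $\sup_\Delta H_w<1$.*

*Proof.* At a vertex of the simplex, $H_w=H(a,b)$. We first show that $H_w<1$ at every other $w\in\Delta$. Put
$$A=\chi(-b)\in(1,2^b],\qquad z=a-db=\sum_js_j,\qquad m=\max_js_j,\qquad S=\sum_j\max(-s_j,0).$$
Then $0<m<a-b$. At least $S/b$ of the $s_j$ are negative, and at least $(S+z)/m$ are positive. Hence
$$S\le\bar S:=\frac{bm}{m+b}\Big(d-\frac zm\Big).$$
The function $\chi$ is convex on $[-b,0]$ and on $[0,m]$. Bounding it by its two chords gives
$$\frac{H_w-1}{1-2^{-m}}\le J(S):=\frac\pi d\Big[\frac{(A-1)S}{b(1-2^{-m})}-\frac{S+z}m\Big]-(1-\pi).$$
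Substituting $\bar S$, we find
$$J(\bar S)=\frac\pi d\Big(d-\frac zm\Big)\frac{\varphi(m)}{m+b}-1,\qquad\varphi(m)=m+\frac{(A-1)m}{1-2^{-m}}.\tag{15}$$
The function $\varphi$, extended by continuity at $0$, is strictly convex on $\mathbb R$, because $y/(1-e^{-y})$ is. Also $\varphi(-b)\le0$, because $A\le2^b$. Thus
$$\frac{\varphi(m)}{m+b}=\frac{\varphi(m)-\varphi(-b)}{m+b}+\frac{\varphi(-b)}{m+b}$$
is strictly increasing for $m>0$, and it is positive there. The factor $d-z/m$ is nonnegative, nondecreasing, and positive at $a-b$. So (15) is strictly smaller than its value at $m=a-b$, which is
$$\frac{H(a,b)-1}{1-2^{-(a-b)}}\le0.$$
Now $J$ is affine, with $J(\bar S)<0$ and $J(0)\le0$. If $z>0$, then $J(0)<0$. If $z=0$, then $S>0$. In both cases $J(S)<0$, so $H_w<1$.

Let $\delta=b/(2a)\le1/4$. By compactness, $H_w\le1-c$ on $\Delta\cap\{w_+\le1-\delta\}$. The set $\{w_j\ge1-\delta\}$ lies in $\Delta$. On it, $s_j>0$ and all other $s_k$ are negative, so $H_w$ is convex. Interpolating between the vertex and the face $\{w_j=1-\delta\}$ gives
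$$H_w\le(1-t)H(a,b)+t(1-c),\qquad t=(1-w_j)/\delta.$$
Both claims follow. ∎

The next lemma makes trimming almost as efficient at each fixed point as at a uniform point.

**Lemma 8.** *There are random nested binary partitions of $[0,1]$, with all relative cut positions in $[\rho,1-\rho]$, whose level-$k$ interval $I_k(x)$ containing $x$ satisfies*
$$\mathbb E|I_k(x)|^{-s}\le C(k+1)\psi(-s)^k$$
*for all $x\in[0,1]$, $s\in[0,1]$ and $k\ge0$. The constant depends only on $\rho$.*

*Proof.* Let $A=\psi(-s)$ and $\rho_1=\rho^2+(1-\rho)^2\in(1/2,1-\rho)$. By Jensen's inequality, $\rho_1^{-s}\le A$.

An interval containing $0$ is cut so that the child containing $0$ keeps a fraction drawn uniformly from $[\rho_1,1-\rho]$. An interval containing $1$ but not $0$ is treated symmetrically. All these draws are independent. Every other interval, called interior, is cut at relative position $\rho$.

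Fix one endpoint and measure distances from it. Let $L_i$ be the length of the level-$i$ interval at this endpoint. The ratios $L_i/L_{i-1}$ are independent, are at least $\rho$, and have bounded densities. Moreover $L_i\ge\rho\rho_1^i$, so $L_i^{-s}\le A^i/\rho$. In particular, the end intervals of level $k$ contribute at most $CA^k$ to the expectation.

Every interior interval of level $k$ descends from some $[L_i,L_{i-1}]$, with $2\le i\le k$, at one of the two endpoints. Write this interval as $L_{i-2}[y,y+l]$. Then $(y,l)=(uu',u(1-u'))$, where $u$ and $u'$ are two successive ratios. The Jacobian has absolute value $u\ge\rho$. So $(y,l)$ has a bounded density given $L_{i-2}$.

For $\xi\in[0,1]$, let $f_m(\xi)$ be the length, raised to the power $-s$, of the interval containing $\xi$ after $m$ levels of interior cuts of a unit interval. Put $f_m=0$ elsewhere. Then $\int f_m=A^m$. Given $L_{i-2}$, the descendants of $[L_i,L_{i-1}]$ contribute at most
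$$CL_{i-2}^{-s}\int_0^1\!\!\int_{\mathbb R}l^{-s}f_{k-i}\Big(\frac{x/L_{i-2}-y}{l}\Big)dy\,dl=CL_{i-2}^{-s}A^{k-i}\int_0^1l^{1-s}dl\le CA^k.$$
Summing over $i$ and the two endpoints concludes the proof. ∎

**Lemma 9.** *Let $G_k\ge0$ and $\Gamma_k>0$ be adapted to a filtration $(\mathcal H_k)$, with $G_0$ and $\Gamma_0\ge1$ deterministic. Suppose that $\mathbb E[G_{k+1}\mid\mathcal H_k]\le\vartheta G_k+C$ with $\vartheta<1$, and that $\Gamma_{k+1}/\Gamma_k\in[c_1,c_2]\subset(0,1)$. Let $\nu=\min\{k:\Gamma_k\le1\}$. Then $\mathbb EG_\nu\le G_0+C'$, where $C'$ depends only on $\vartheta,C,c_1,c_2$.*

*Proof.* Choose $\omega>0$ with $\vartheta c_1^{-\omega}\le1$. Then
$$\mathbb E[G_{k+1}\Gamma_{k+1}^{-\omega}\mid\mathcal H_k]\le G_k\Gamma_k^{-\omega}+Cc_1^{-\omega}\Gamma_k^{-\omega}.$$
The time $\nu$ is bounded, $\sum_{k<\nu}\Gamma_k^{-\omega}\le1/(1-c_2^\omega)$, and $\Gamma_\nu^{-\omega}\ge1$. Optional stopping gives the result. ∎

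The next lemma finds long or small leaves at a scale that does not depend on the tree. This allows the function $g$ in Theorem 5 to be fixed before the trees are built.

**Lemma 10.** *Suppose $r_1\le1/(d+2)$. There are $\theta>0$, $b_0\ge0$ and $C_0>0$, with $\theta+b_0=r_1(1+2\theta)$, such that the following holds. For $0<v\le1/2$ and $L=\log(1/v)$, every tree satisfying (RS), and (B) at cells of volume greater than $v$, obeys*
$$\mathbb P\big(h_1(V_\tau)\ge v^\theta e^{-C_0\sqrt L}\ \text{ or }\ \lambda(V_\tau)\le v\big)\ge v^{b_0}e^{-C_0\sqrt L}.$$

*Proof. Step 1: a supporting line.* Write $r=r_1\le1/4$. The function
$$\tilde H(a,b)=q2^{b-a}+(1-q)\big(\rho^{1-b}+(1-\rho)^{1-b}\big)$$
is convex, and it agrees with $H$ when $a\ge b$ and $0\le b\le1$. At $(1-2r,r)$ it equals $1$ and has gradient $(-\beta_1,\beta_1+\beta_2)$, where
$$\beta_1=q2^{3r-1}\log2,\qquad\beta_2=(1-q)\sum_{u\in\{\rho,1-\rho\}}u^{1-r}\log(1/u).$$
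Put $\theta=\beta_1/(\beta_1+\beta_2)$ and $b_0=r-\theta(1-2r)$. By convexity,
$$\tilde H(a,b)\ge1+(\beta_1+\beta_2)(b-b_0-\theta a).$$
Since $\tilde H(0,0)=1$, we get $b_0\ge0$. We claim that
$$H(a,b_0+\theta a)\ge1\qquad\text{for all }a\ge0.\tag{16}$$
Let $b=b_0+\theta a$. If $a<b$, both values of $\psi$ in $H$ are at least $1$. If $a\ge b$ and $b\le1$, then $H=\tilde H\ge1$. If $a\ge b>1$, then $H=q2^{b-a}+(1-q)2^b$, which is at least $1$ when $q\le1/2$.

It remains to treat $a\ge b>1$ with $q>1/2$. The equation defining $r$ gives $1\le q2^{-1/4}+(1-q)2^{1/4}$, so $q<4/7$. It also gives $\beta_1\ge(1-2^{-3/4})\log2>1/4$. Moreover,
$$\beta_2\le\max_{0<u<1}u^{3/4}\log(1/u)=\frac4{3e}<\frac12.$$
Hence $\theta>1/3$ and $a\le3b$, so $H\ge q4^{-b}+(1-q)2^b$. This convex function of $b$ equals $1$ at $0$ and $2-7q/4\ge1$ at $1$. It is therefore at least $1$ for $b>1$, which proves (16).

*Step 2: a change of measure.* Let $\nu=\tau\wedge\min\{t:\lambda(V_t)\le v\}$, so that $\nu\le CL$ and $\lambda(V_\nu)\ge\rho v$. For $1\le t\le\nu$, set
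$$\xi_t=\log\frac{\lambda(V_{t-1})}{\lambda(V_t)},\qquad\zeta_t=\xi_t(\mathbf 1_{\{D_t=1\}}-\theta),\qquad\Lambda_t(a)=\mathbb E[e^{b_0\xi_t-a\zeta_t}\mid\mathcal F_{t-1}].$$
By (2) and (16), $\Lambda_t\ge1$ on $[0,\infty)$. This function is strictly convex, with $\Lambda_t(0)\le\rho^{-b_0}$ and $\Lambda_t(a)\ge(1-q)(1-\rho)^{-\theta a}$. So it has a unique minimizer $a_t$ on $[0,\infty)$, which is $\mathcal F_{t-1}$-measurable and bounded by a constant. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{t\le\nu}\frac{e^{b_0\xi_t-a_t\zeta_t}}{\Lambda_t(a_t)}\le(\rho v)^{-b_0}\exp\Big(-\sum_{t\le\nu}a_t\zeta_t\Big).$$
The optimality conditions $\Lambda_t'(a_t)\ge0$ and $a_t\Lambda_t'(a_t)=0$ read
$$\mathbb E_{\mathbb Q}[\zeta_t\mid\mathcal F_{t-1}]\le0,\qquad\mathbb E_{\mathbb Q}[a_t\zeta_t\mid\mathcal F_{t-1}]=0.$$
These increments are bounded. By Azuma's inequality, the event
$$\mathcal E=\Big\{\sum_{t\le\nu}\zeta_t\le C\sqrt L,\quad\sum_{t\le\nu}a_t\zeta_t\ge-C\sqrt L\Big\}$$
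has $\mathbb Q(\mathcal E)\ge1/2$ for $C$ large. Hence $\mathbb P(\mathcal E)\ge\frac12(\rho v)^{b_0}e^{-C\sqrt L}$.

Since $\sum_{t\le\nu}\zeta_t=\log(\lambda(V_\nu)^\theta/h_1(V_\nu))$, we have $h_1(V_\nu)\ge(\rho v)^\theta e^{-C\sqrt L}$ on $\mathcal E$. Finally, either $\nu=\tau$ or $\lambda(V_\tau)\le v$. Taking $C_0$ large enough absorbs the constants. ∎

**Lemma 11.** *Assume (X). Fix a measurable $\phi:[0,1]^d\to[0,1]$ and $K>0$. With probability at least $1-n^{-K}$, every rectangle $V\subset[0,1]^d$ satisfies*
$$\Big|\sum_i\phi(X_i)\mathbf 1_V(X_i)-n\int_V\phi\,dP^X\Big|\le C\big(\sqrt{n\lambda(V)\log n}+\log n\big),$$
*where $C$ does not depend on $\phi$.*

*Proof.* Bernstein's inequality and a union bound give this for the at most $(n+1)^{2d}$ rectangles with vertices in $n^{-1}\mathbb Z^d$. Any rectangle lies between two such rectangles, the inner one possibly empty, whose volumes differ by at most $2d/n$. Since $\phi\ge0$, the bound extends to it. ∎
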